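# The Price of Transitivity in Multi-Level Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with a primary and a secondary objective, linear scalarization is known to miss the regret Pareto front. We ask whether linearity is to blame, or the ranking of arms by any single score. With $k$ arms, $n$ rounds and primary regret $r\sqrt{kn}$, we show that every fixed ranking has secondary regret of order at least $n/r$, which a linear score already attains. The same bound holds for index policies that score each arm from its own samples. Changing the ranking on a deterministic schedule improves the optimal rate to $n/r^{4/3}$. Drawing one staircase-shaped score at random improves it to $n/r^2$, which is optimal among all algorithms. When the two regrets are balanced, the three rates are $n^{3/4}$, $n^{5/7}$ and $n^{2/3}$. All are cases of one formula, which gives the Pareto front for any number of random seeds and scheduled rankings, up to a factor $O(\sqrt{\log n})$.

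## 1 Introduction

We consider bandits whose arms return two rewards. The best arm maximizes the mean of the first, and the second decides ties. A trial may, for example, look for the most effective treatment and prefer the mildest among equally effective ones. The usual way to handle several objectives is scalarization: give each arm a score and look for the highest.

The manuscript *Multi-level regret minimization for multi-armed bandits* [MLRM, 2020] introduced the regret Pareto front of this problem. For a fixed number of arms and primary regret $r\sqrt n$, it shows that the best secondary regret is about $\sqrt n+n/r^2$, while linear scalarization suffers $\Omega(n/r)$. This suggests a question: **can any scalarization reach the front?** Elsewhere in multi-objective optimization, the failures of linear scores are repaired by nonlinear ones.

Here the obstruction turns out to be transitivity. A good learner must accept a small loss on the first objective for a clear gain on the second, because it cannot afford to detect the loss. It must also refuse the combined effect of many such trades. No ranking does both. A random ranking can accept all the trades but one, at a place that the instance cannot anticipate.

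The table gives the resulting rates. Each row is tight up to a factor $O(\sqrt{\log n})$ in each regret. An additive $\sqrt{kn}$ is omitted from the middle column.

| Score | Secondary regret at primary regret $r\sqrt{kn}$ | Best common bound on both regrets |
|---|---|---|
| Quasi-concave, even if random and time-varying | $n/r$ | $k^{1/4}n^{3/4}$ |
| Arbitrary but fixed | $n/r$ | $k^{1/4}n^{3/4}$ |
| Arbitrary, on a deterministic schedule | $n/r^{4/3}$ | $k^{2/7}n^{5/7}$ |
| Arbitrary, drawn once at random | $n/r^2$ | $k^{1/3}n^{2/3}$ |
| No restriction on the algorithm | $n/r^2$ | $k^{1/3}n^{2/3}$ |

Our contributions are: (1) a lower bound for all scalarizations, in terms of how much they randomize and how often they change; (2) an algorithm that matches it for every value of both parameters; (3) the Pareto front of index policies, which are no better than linear scalarization unless the arms share randomness.

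### 1.1 Related Works

**Prioritized objectives.** Tekin and Turğay [2018] obtain $\tilde O(n^{2/3})$ regret on two objectives, and Hüyük and Tekin [2019] study lexicographic bandits with and without prior information. Xue et al. [2025] obtain square-root rates given a bound on the conflict between objectives, which we do not assume. The closest work is MLRM [2020]. Apart from the dependence on $k$, the last row of the table and the linear case of the first row are its results. Our lower bound chains together copies of its hard instance, in a $k$-armed form like that of Sinha et al. [2021].

**Scalarizations and indices.** Drugan and Nowé [2013] use linear and Chebyshev scores. Paria et al. [2019] and Zhang [2024] randomize such scores to cover the Pareto front of the *rewards*. Gore and Kalyanakrishnan [2026] prove limitations of asynchronous local indices for one objective. Our obstruction needs two objectives, since our index class contains MOSS [Audibert and Bubeck, 2009], which is minimax optimal for one.

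**Intransitivity and random boundaries.** Tversky [1969] showed that lexicographic choice with a discrimination threshold is intransitive, and our chain is a statistical version of his example. Tsetsos et al. [2016] show that an intransitive rule can improve accuracy in a model with internal noise. Randomly shifted grids are a standard tool of reproducible learning [Impagliazzo et al., 2022]. Bubeck and Budzinski [2020] use a random decision boundary in multi-player bandits, and under full information they replace it by a moving boundary at no cost. We borrow both devices. In our problem the replacement has a polynomial cost.

## 2 Problem Settings

### 2.1 Notation and definitions

We write $[k]=\{1,\dots,k\}$, $\mathbf 1=(1,1)$, and $x^{(i)}$ for the $i$th component of $x$. Inequalities between vectors are componentwise. The letters $c,C$ denote positive universal constants that may change between statements.

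### 2.2 Problem Definition

Let $n\ge k\ge2$. An instance $\nu=(\nu_a)_{a\in[k]}$ consists of distributions on $\mathbb R^2$ with means $\mu_a\in[0,1]^2$ and 1-subgaussian centered marginals. In round $t\in[n]$ the algorithm pulls $A_t$ and observes an independent sample from $\nu_{A_t}$. Fix an arm $a^*$ whose mean $\mu^*$ is lexicographically largest, and put $\Delta_a=\mu^*-\mu_a$. Then $\Delta_a^{(1)}\ge0$, while $\Delta_a^{(2)}$ may be negative. The worst-case regrets are

$$R_n^{(i)}(\mathcal A)=\sup_\nu\ \mathbb E_\nu\sum_{t=1}^n\Delta_{A_t}^{(i)},\qquad i=1,2.$$

For $B\subseteq[n]$, let $T_a(B)$ count the pulls of $a$ during $B$, and let $T_a=T_a([n])$.

A *utility* is any map from arm distributions to a totally ordered set. Real functions of the mean are the main example, but we require neither continuity nor monotonicity. To say that an algorithm uses a utility, we ask only that its clear choices agree with it.

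**Definition 2.1 (Following a utility).** An algorithm *follows $u$ on $B\subseteq[n]$* if, for every instance $\nu$ and arm $a$,

$$\mathbb E_\nu T_a(B)>0.9|B|\quad\Longrightarrow\quad u(\nu_a)>u(\nu_{a'})\ \text{ for all }a'\ne a.$$

**Definition 2.2 (Scalarizing algorithms).** For integers $m\ge1$ and $b\in[n]$, the class $\mathcal U(m,b)$ consists of the algorithms of the following form. A seed $J$ with at most $m$ possible values is drawn, and an algorithm $\mathcal A_J$ is run. For each value $j$, the rounds can be partitioned into at most $b$ blocks, on each of which $\mathcal A_j$ follows some utility.

The seed need not be uniform, and $\mathcal A_j$ may randomize further. Blocks and utilities may depend on $n,k,j$, but not on the rewards. Fixed, scheduled and random scores correspond to $\mathcal U(1,1)$, $\mathcal U(1,n)$ and $\mathcal U(m,1)$.

Write $P\succ Q$ if, on some instance, an arm with distribution $P$ receives more than $0.9n$ pulls in expectation while another arm has distribution $Q$. Every acyclic relation extends to a strict total order. Hence $\mathcal U(1,1)$ is exactly the class of algorithms whose *revealed preference* $\succ$ has no cycle.

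#### 2.2.1 Index policies

An *index policy* pulls the arm with the largest index. After $s$ pulls of arm $a$, its index is $I_s(X_{a,1},\dots,X_{a,s},\omega_a)\in[-\infty,\infty]$. Here $X_{a,1},X_{a,2},\dots$ are its reward vectors and the $\omega_a$ are i.i.d. private random variables. The measurable functions $I_s$ are arbitrary and may depend on $n$ and $k$, but not on the current round.

Ties are broken by independent uniform priorities $\pi_a\in[0,1]$ drawn at the start. Our lower bounds also cover a fixed tie-breaking order, since randomly relabeling the arms cannot increase worst-case regret. An index policy *with $m$ shared seeds* first draws the family $(I_s)$ from at most $m$ possibilities.

## 3 Results

The Pareto front of $\mathcal U(m,b)$ is described by the following function of $r\ge1$:

$$F_{m,b}(r)=\sqrt{kn}+\frac n{r^2}+\frac{n}{(mr^2)^{2/3}}+\frac{n}{m\sqrt b\,r}.$$

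Section 3.1 proves the lower bound and Section 3.2 gives the matching algorithm. Section 3.3 treats index policies and the commonly used scores.

### 3.1 Lower Bounds

**Theorem 3.1.** *Let $r\ge1$ and $R_n^{(1)}(\mathcal A)\le r\sqrt{kn}$. Then $R_n^{(2)}(\mathcal A)\ge c(\sqrt{kn}+n/r^2)$. If moreover $\mathcal A\in\mathcal U(m,b)$, then*

$$R_n^{(2)}(\mathcal A)\ge c\,F_{m,b}(r).$$

All our hard instances have Gaussian arms with identity covariance, and we identify such an arm with its mean. The following lemma, proved in the appendix, says that reacting to a small primary advantage forces exploration when there is none.

**Lemma 3.2.** *Let $\nu$ give mean $(x,y)$ to arm 1 and mean $(x,y')$ to all other arms. For $a\ge2$, let $\nu^a$ change the mean of arm $a$ to $(x+\delta,y')$. Suppose that $S\subseteq[n]$ and $\mathbb E_{\nu^a}T_1(S)\le0.9|S|$ for all $a\ge2$. Then*

$$\mathbb E_\nu[n-T_1]\ge\min\Big\{\frac{|S|}{20},\ \frac{k}{200\delta^2}\Big\}.$$

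*Proof of Theorem 3.1.* Every single-objective algorithm has regret at least $\sqrt{(k-1)n}/27$ on some unit-variance Gaussian instance with means in $[0,1]$ [Lattimore and Szepesvári, 2020, Theorem 15.2]. Making the other objective pure noise gives

$$R_n^{(i)}(\mathcal A)\ge\sqrt{kn}/40,\qquad i=1,2.\tag{1}$$

Put $D=20r\sqrt{k/n}$. If $D>1$, then $n/r<20\sqrt{kn}$, and (1) proves the theorem because the last three terms of $F_{m,b}$ are at most $n/r$. So assume $D\le1$.

**Construction of the hard instances.** For an integer $L\ge1$, consider the chain

$$P_i=(iD/L,\ 1-i/L),\qquad i=0,\dots,L.$$

For $i\in[L]$, the instance $\nu_i$ gives mean $P_{i-1}$ to arm 1 and mean $((i-1)D/L,\,1-i/L)$ to the others. Arm 1 is optimal there, and the others have secondary gap $1/L$. The instance $\nu_i^a$ raises arm $a$ to $P_i$. With $\delta=D/L$ and $\kappa=80000$, the bound of Lemma 3.2 becomes

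$$\mathbb E_{\nu_i}[n-T_1]\ge\min\Big\{\frac{|S|}{20},\ \frac{nL^2}{\kappa r^2}\Big\}.\tag{2}$$

Finally, $\nu_0$ gives mean $P_L=(D,0)$ to arm 1 and mean $P_0=(0,1)$ to the others. Write $\beta=R_n^{(2)}(\mathcal A)/n$.

**Arbitrary algorithms.** Take $L=1$. On $\nu_1^a$, arm 1 has primary gap $D$, so $\mathbb E T_1\le r\sqrt{kn}/D=n/20$. Thus (2) applies with $S=[n]$ and gives $\beta\ge1/(\kappa r^2)$. Together with (1), this proves the first claim.

**Most utilities break a link of the chain.** Let $\mathcal A\in\mathcal U(m,b)$. Let $p_j$ be the probability of seed $j$, and let $\mathbb E^j$ denote expectation under $\mathcal A_j$. Call a seed–block pair $(j,B)$ *decisive* if $\mathbb E^j_{\nu_0}T_1(B)>0.9|B|$.

The primary regret bound gives $\mathbb E_{\nu_0}[n-T_1]\le n/20$. A pair that is not decisive contributes at least $p_j|B|/10$ to this expectation. Therefore

$$\sum_{(j,B)\text{ decisive}}p_j|B|\ge n/2.\tag{3}$$

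The utility $u$ of a decisive pair satisfies $u(P_L)>u(P_0)$. So we can assign the pair to a link $i\in[L]$ with $u(P_i)\ge u(P_{i-1})$. Let $S_{ji}$ be the union of the blocks of seed $j$ assigned to $i$. Definition 2.1 gives $\mathbb E^j_{\nu_i^a}T_1(S_{ji})\le0.9|S_{ji}|$ for every $a\ge2$. Setting $N_{ji}=\mathbb E^j_{\nu_i}[n-T_1]$, we obtain

$$N_{ji}\ge\min\Big\{\frac{|S_{ji}|}{20},\ \frac{nL^2}{\kappa r^2}\Big\},\qquad\sum_jp_jN_{ji}\le L\beta n.\tag{4}$$

The first inequality is (2), and the second is the secondary regret bound on $\nu_i$.

**Choosing the length of the chain.** Take $L=\lceil5\kappa m\beta r^2\rceil$. Since $\kappa\beta r^2\ge1$, we have $L\le6\kappa m\beta r^2$. Call a seed *heavy* if $p_j\ge1/(4m)$. For a heavy seed,

$$N_{ji}\le4mL\beta n<\frac{nL^2}{\kappa r^2},$$

so (4) forces $N_{ji}\ge|S_{ji}|/20$. Hence, for each $i$,

$$\sum_{j\text{ heavy}}p_j|S_{ji}|\le20L\beta n.$$

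The other seeds have total probability at most $1/4$. By (3), the left sides therefore add up over $i$ to at least $n/4$. At most $\min\{L,mb\}$ of them are nonzero, because there are at most $mb$ pairs. It follows that $80\beta L\min\{L,mb\}\ge1$. Substituting the bound on $L$ gives both

$$\beta^3\ge\frac{c}{m^2r^4}\qquad\text{and}\qquad\beta^2\ge\frac{c}{m^2br^2}.$$

These are the last two terms of $F_{m,b}$. □

The same chain shows that an algorithm near the unrestricted front has a short preference cycle.

**Corollary 3.3.** *Suppose that $R_n^{(1)}(\mathcal A)\le r\sqrt{kn}$ and $R_n^{(2)}(\mathcal A)\le\lambda n/r^2$, where $1\le\lambda\le cr$. Then the revealed preference of $\mathcal A$ has a cycle of length at most $C\lambda$.*

### 3.2 Algorithm for staircase scalarization

For $\varepsilon\in(0,1]$ and a shift $\xi$, define

$$z(\mu)=\mu^{(1)}/\varepsilon+\mu^{(2)},\qquad u_\xi(\mu)=2\lfloor z(\mu)-\xi\rfloor+\mu^{(2)}.$$

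The lines $z\in\xi+\mathbb Z$, which we call *walls*, cut the square into thin slanted strips. The utility $u_\xi$ ranks arms first by strip and then by secondary mean. It is nondecreasing in both coordinates.

Let $\Lambda=8\log(40kn^2)$. For an arm pulled $s\ge1$ times with empirical mean $\hat\mu_a$, let $\underline\mu_a$ and $\overline\mu_a$ be $\hat\mu_a\mp\frac12\sqrt{\Lambda/s}\,\mathbf 1$, clipped to $[0,1]^2$. For $s=0$ they are $(0,0)$ and $(1,1)$.

**Algorithm 1: Staircase scalarization.** Input: $r\ge1$, $m$, $b$.

1. Set $\varepsilon=\min\{1,\,8r\sqrt{k\Lambda/n}\}$. Draw $J$ uniformly from $\{0,\dots,m-1\}$.
2. In each round $t=1,\dots,n$:
   - Set $\xi_t=\dfrac Jm+\dfrac{\lfloor b(t-1)/n\rfloor}{mb}$ and $u=u_{\xi_t}$.
   - Let the *leader* $\alpha$ and the *challenger* $\alpha'$ be the arms with the largest and second largest values of $u(\overline\mu_a)$.
   - If $u(\underline\mu_\alpha)>u(\overline\mu_{\alpha'})$, pull $\alpha$. Otherwise choose between $\alpha$ and $\alpha'$ by a fair coin.

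The coin ensures that the algorithm meets Definition 2.1 in every round. The *index variant* takes $b=1$ and always pulls the leader. It is an index policy with $m$ shared seeds.

#### 3.2.1 Analysis of the Algorithm

**Theorem 3.4.** *Algorithm 1 belongs to $\mathcal U(m,b)$ and satisfies*

$$R_n^{(1)}\le29r\sqrt{kn\Lambda},\qquad R_n^{(2)}\le25\sqrt{kn\Lambda}+24F_{m,b}(r).$$

*The index variant satisfies the same bounds with $b=1$.*

*Proof sketch.* Ignoring the primary objective within a strip costs $O(\varepsilon)$ per round. An arm that is clearly worse on the secondary objective is pulled only if it might lie in a higher strip than $a^*$. Because the walls are slanted, an arm with secondary gap $\Delta$ lies at least $\Delta$ below $a^*$ in $z$. The confusion therefore ends after about $1/(\varepsilon\Delta)^2$ pulls, and it lasts that long only if a wall falls within about $\Delta$ of $a^*$. For a uniform shift this has probability about $\Delta$, so the expected cost is about $1/\varepsilon^2$ per arm. The last two terms of $F_{m,b}$ account for having only $m$ seeds. The full proof is in the appendix. □

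**Corollary 3.5.**

*(a) For every $\mathcal A\in\mathcal U(m,b)$ there is an $r$ such that both regrets of Algorithm 1 with inputs $(r,m,b)$ are at most $C\sqrt{\log n}$ times those of $\mathcal A$.*

*(b) For an arbitrary algorithm $\mathcal A$, the same holds with inputs $(r,\lceil r\rceil,1)$.*

*(c) If $\mathcal A\in\mathcal U(m,b)$ has both regrets at most $\lambda k^{1/3}n^{2/3}$, where $\lambda\ge1$, then $m\ge c\lambda^{-7/2}(n/k)^{1/6}$.*

*Proof.* For (a) and (b), take $r=\max\{1,R_n^{(1)}(\mathcal A)/\sqrt{kn}\}$. By (1), $r\sqrt{kn}\le40R_n^{(1)}(\mathcal A)$. Now compare Theorems 3.1 and 3.4, using $\Lambda\le C\log n$ and $F_{\lceil r\rceil,1}(r)\le\sqrt{kn}+3n/r^2$. For (c), apply Theorem 3.1 with $r=\lambda(n/k)^{1/6}$ and keep the third term of $F_{m,b}$. □

Thus $\frac16\log_2(n/k)\pm O(\log\log n)$ random bits are necessary and sufficient for a scalarization to keep both regrets within polylogarithmic factors of $k^{1/3}n^{2/3}$. Changing the score over time does not reduce this number.

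### 3.3 Sub-optimality of index policies and standard scalarizations

The results of this section are proved in the appendix. An index need not be built from a utility, but it always reveals one.

**Theorem 3.6.** *Every index policy with $m$ shared seeds belongs to $\mathcal U(m,1)$. Hence, if it has $R_n^{(1)}\le r\sqrt{kn}$ with $r\ge1$, then*

$$R_n^{(2)}\ge c\Big(\sqrt{kn}+\frac n{r^2}+\frac n{mr}\Big).$$

*The index variant of Algorithm 1 matches this trade-off up to a factor $C\sqrt{\log n}$ in each regret.*

In particular, unlimited private randomness leaves an index policy at the rate $n^{3/4}$, while one shared random shift brings it to $n^{2/3}$.

Randomization also needs a suitable shape of score. A function is *quasi-concave* if its values on any segment are at least the smaller endpoint value. It is *quasi-convex* if they are at most the larger one. Linear, Chebyshev and hypervolume scores are all quasi-concave.

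**Theorem 3.7.** *Let $\mathcal A\in\mathcal U(m,b)$ follow utilities that are each a quasi-concave or quasi-convex function of the mean. If $R_n^{(1)}(\mathcal A)\le r\sqrt{kn}$ with $r\ge1$, then $R_n^{(2)}(\mathcal A)\ge c(\sqrt{kn}+n/r)$, for all $m$ and $b$. A fixed linear utility matches this trade-off up to a factor $C\sqrt{\log n}$ in each regret.*

MLRM [2020] defines linear scalarization by requiring small scalarized regret, which differs from Definition 2.1. For a fixed score, that definition leads to the same answer. To make it independent of the scale of $u$, we measure regret in units of reward, as in the Pareto gap of Drugan and Nowé [2013]:

$$\sigma_a=\inf\{s\ge0:\ u(\mu_a+s\mathbf 1)\ge\max_{a'}u(\mu_{a'})\}.$$

For $u=\mu^{(1)}+w\mu^{(2)}$ with $w\ge0$, this is the scalarized gap divided by $1+w$.

**Proposition 3.8.** *Let $u:\mathbb R^2\to\mathbb R$ be strictly increasing in the direction $\mathbf 1$, and let $r,\gamma\ge1$. Suppose that $\mathbb E\sum_t\sigma_{A_t}\le\gamma\sqrt{kn}$ on every instance and $R_n^{(1)}\le r\sqrt{kn}$. Then $R_n^{(2)}\ge cn/(\gamma^2r)$.*

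## 4 Summary

Among algorithms with acyclic preferences, linear scalarization is already optimal up to a logarithmic factor. Its distance from the regret Pareto front is the price of transitivity. A random staircase score removes that price, and a deterministic schedule of scores removes only part of it.

Three questions remain. Our bounds leave a factor $\sqrt{\log n}$. Theorem 3.6 does not cover indices that depend on the current round. Finally, the exponent $5/7$ is proved for Definition 2.1, and we have not determined the front for schedules that are only required to have small scalarized regret.

## Appendix

### A.1 Lower bound proofs

#### A.1.1 Proof of Lemma 3.2

Let $N=\mathbb E_\nu[n-T_1]$. We may assume that $S\ne\emptyset$ and $N<k/(200\delta^2)$. Some $a\ge2$ has $\mathbb E_\nu T_a\le N/(k-1)\le2N/k$. By the divergence decomposition [Lattimore and Szepesvári, 2020, Lemma 15.1], the laws of the history satisfy

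$$\mathrm{KL}(\mathbb P_\nu,\mathbb P_{\nu^a})=\mathbb E_\nu[T_a]\,\delta^2/2\le1/200.$$

By Pinsker's inequality, their total variation distance is at most $1/20$. Since $T_1(S)/|S|\in[0,1]$, we get $\mathbb E_\nu T_1(S)\le0.95|S|$. Thus $N\ge|S|/20$. □

#### A.1.2 Proof of Corollary 3.3

We use the notation of Theorem 3.1. If $D>1$, then $R_n^{(2)}\le cn/r<20c\sqrt{kn}$, which contradicts (1) for small $c$. So $D\le1$.

Take $L=\lceil2\kappa\lambda\rceil\le3\kappa\lambda$. On each $\nu_i$, the secondary regret bound gives $\mathbb E[n-T_1]\le L\lambda n/r^2$. This is less than $nL^2/(\kappa r^2)$. It is also at most $3\kappa c^2n$, which is less than $n/20$ for small $c$. Hence (2) fails for $S=[n]$, and Lemma 3.2 gives an $a$ with $\mathbb E_{\nu_i^a}T_1>0.9n$. Thus $P_{i-1}\succ P_i$ for all $i\in[L]$. On $\nu_0$ we have $\mathbb ET_1\ge0.95n$, so $P_L\succ P_0$ closes the cycle. □

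### A.2 Regret analysis proofs

#### A.2.1 Proof of Theorem 3.4

Draw $n$ rewards for each arm in advance, independently of $J$. Let $G$ be the event that, for every arm, objective and $s\in[n]$, the average of the first $s$ rewards is within $\frac12\sqrt{\Lambda/s}$ of its mean. A union bound gives

$$\mathbb P(G^c)\le4kn\,e^{-\Lambda/8}=1/(10n).$$

So $G^c$ contributes at most 1 to either regret. The *width* of an arm pulled $s$ times is $w_a=\min\{1,\sqrt{\Lambda/s}\}$, with $w_a=1$ for $s=0$. On $G$, in every round,

$$\mu_a-w_a\mathbf 1\le\underline\mu_a\le\mu_a\le\overline\mu_a\le\mu_a+w_a\mathbf 1.$$

**Step 1: membership in $\mathcal U(m,b)$.** Fix $J$. The shift is constant on each of $b$ blocks of at most $\lceil n/b\rceil\le2n/b$ rounds. On $G$, an arm pulled without a coin toss is the unique maximizer of $u_{\xi_t}(\mu_a)$, by monotonicity. An arm that is not the unique maximizer is therefore pulled in round $t$ with probability at most $1/2+\mathbb P(G^c)<0.9$. Averaging over a block verifies Definition 2.1.

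The remaining steps apply to the index variant as well.

**Step 2: counting widths.** Call a round *exceptional* if $a^*$ is the leader and the challenger is pulled. Using the widths at the start of round $t$, put $W_t=\max\{w_{A_t},w_{a^*}\}$ in exceptional rounds and $W_t=w_{A_t}$ otherwise. Set

$$V_t=4W_t/\varepsilon,\qquad K=64k\Lambda/\varepsilon^2.$$

Fix $w\in(0,1]$. Each arm is pulled at most $1+\Lambda/w^2\le2\Lambda/w^2$ times while its width is at least $w$. Consider the coin tosses at which $a^*$ is the leader and has width at least $w$. In expectation, as many of them select the challenger as select $a^*$. So there are at most $2\Lambda/w^2$ exceptional rounds with $w_{a^*}\ge w$ in expectation, given $J$. Adding the two counts and using $W_t\le1$, we obtain, for every arm $a$ and $v>0$,

$$\mathbb E\big[\#\{t:A_t=a,\ V_t\ge v\}\mid J\big]\le\frac{K}{kv^2}.\tag{5}$$

Summing over arms and integrating gives, for every $\tau>0$,

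$$\mathbb E\Big[\sum_tV_t\,\mathbb I\{V_t>\tau\}\ \Big|\ J\Big]\le\tau\frac K{\tau^2}+\int_\tau^\infty\frac K{v^2}\,dv=\frac{2K}\tau.\tag{6}$$

With $\tau=\sqrt{2K/n}$ this yields $\mathbb E\sum_tV_t\le2\sqrt{2Kn}$, and hence

$$\mathbb E\sum_tW_t\le6\sqrt{kn\Lambda}.\tag{7}$$

**Step 3: the regret of one round.** Work on $G$ and write $A=A_t$. Put $g=\overline\mu_A$. Put $g^*=\underline\mu_{a^*}$ in an exceptional round and $g^*=\mu^*$ otherwise. Then

$$u_{\xi_t}(g)\ge u_{\xi_t}(g^*),\qquad g\le\mu_A+W_t\mathbf 1,\qquad g^*\ge\mu^*-W_t\mathbf 1.\tag{8}$$

In an exceptional round, the first inequality is the condition for tossing the coin. In any other round, $A$ is the leader, or $A$ is the challenger and $a^*$ is not the leader. In both cases $u_{\xi_t}(\overline\mu_A)\ge u_{\xi_t}(\overline\mu_{a^*})\ge u_{\xi_t}(\mu^*)$.

Since $g,g^*\in[0,1]^2$, (8) implies $\lfloor z(g)-\xi_t\rfloor\ge\lfloor z(g^*)-\xi_t\rfloor$. Thus $z(g)>z(g^*)-1$, which gives $g^{(1)}>g^{*(1)}-2\varepsilon$ and $\Delta_A^{(1)}\le2\varepsilon+2W_t$. By (7),

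$$R_n^{(1)}\le1+2\varepsilon n+12\sqrt{kn\Lambda}\le29r\sqrt{kn\Lambda}.$$

Now let $z^*=z(\mu^*)$, and let $d_t$ be the distance from $z^*$ to $\xi_t+\mathbb Z$. Suppose that $\Delta_A^{(2)}>2W_t$. Then $g^{(2)}<g^{*(2)}$, so the two floors must differ. Hence some $\theta\in\xi_t+\mathbb Z$ satisfies

$$z^*-V_t/2\le z(g^*)<\theta\le z(g)\le z(\mu_A)+V_t/2\le z^*-\Delta_A^{(2)}+V_t/2.$$

Here we used $\varepsilon\le1$ and $\Delta_A^{(1)}\ge0$. Writing $\bar\Delta_a=\max\{\Delta_a^{(2)},0\}$, we have shown that

$$\bar\Delta_{A_t}\le2W_t\qquad\text{or}\qquad\max\{d_t,\bar\Delta_{A_t}\}\le V_t.\tag{9}$$

If $\varepsilon=1$, then $\bar\Delta_{A_t}\le4W_t$ in both cases, and (7) gives $R_n^{(2)}\le25\sqrt{kn\Lambda}$. So assume $\varepsilon<1$, in which case $K=n/r^2$. The first case of (9) and the event $G^c$ together cost at most $13\sqrt{kn\Lambda}$. It remains to bound

$$\mathbb E\sum_t\bar\Delta_{A_t}\,\mathbb I\big\{\max\{d_t,\bar\Delta_{A_t}\}\le V_t\big\}.\tag{10}$$

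Let $d=\min_td_t$. For a fixed instance, $d$ depends only on $J$. If $d\le v$, then $J/m$ lies in a fixed arc of $\mathbb R/\mathbb Z$ of length at most $2v+1/m$. Therefore

$$\mathbb P(d\le v)\le2v+2/m\le4v\qquad\text{for }v\ge1/m.\tag{11}$$

**Step 4: rounds with $V_t>1/m$.** Fix an arm $a$ and put $\eta=\max\{\bar\Delta_a,1/m\}$. Such a pull of $a$ counts in (10) only if $V_t\ge\max\{d,\eta\}$. By (5) and (11), these pulls contribute at most

$$\frac{\bar\Delta_aK}k\,\mathbb E\big[\max\{d,\eta\}^{-2}\big]=\frac{\bar\Delta_aK}k\int_\eta^\infty\frac{2\,\mathbb P(d\le v)}{v^3}\,dv\le\frac{\bar\Delta_aK}k\cdot\frac8\eta\le\frac{8K}k.$$

The total over all arms is at most $8n/r^2$.

**Step 5: rounds with $V_t\le1/m$.** These count in (10) only if $d\le1/m$, which has probability at most $4/m$. Condition on such a seed, and let $\tau>0$.

The $b$ shifts are distinct points of a grid of spacing $1/(mb)$ in $\mathbb R/\mathbb Z$. At most $2\tau mb+1$ of them are within $\tau$ of $z^*$, so at most $4nm\tau+2n/b$ rounds have $d_t\le\tau$. A counted round with $V_t\le\tau$ is one of these and costs at most $\tau$. The counted rounds with $V_t>\tau$ are covered by (6). The conditional contribution is thus at most

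$$4nm\tau^2+\frac{2n\tau}b+\frac{2K}\tau.$$

For $\tau=\min\{(K/(nm))^{1/3},\,(Kb/n)^{1/2}\}$, this is at most $6K^{2/3}(nm)^{1/3}+4\sqrt{Kn/b}$. Multiplying by $4/m$ and substituting $K=n/r^2$ gives

$$\frac{24n}{(mr^2)^{2/3}}+\frac{16n}{m\sqrt b\,r}.$$

Adding the contributions of Steps 3, 4 and 5 proves the theorem. □

### A.3 Sub-optimality proofs

#### A.3.1 Proof of Theorem 3.6

We combine the running minimum of an index, familiar from Weber [1992], with a median argument for nontransitive dice (cf. Usiskin [1964]). After conditioning on the shared seed, it suffices to find a utility that an index policy follows on $[n]$.

Draw all rewards in advance, and let $I_{a,s}$ be the index of arm $a$ after $s$ pulls. With $h=\lfloor n/2\rfloor$, define the lexicographically ordered pairs

$$Z_a=\Big(\min_{0\le s\le h}I_{a,s},\ \pi_a\Big).$$

They are independent, and the law of $Z_a$ depends only on $\nu_a$. Let $v$ be a median of its first coordinate. The function $q\mapsto\mathbb P(Z_a\le(v,q))$ is continuous, at most $1/2$ at $q=0$, and at least $1/2$ at $q=1$. So we can choose a pair $u(\nu_a)$, depending only on $\nu_a$, with $\mathbb P(Z_a\le u(\nu_a))=1/2$.

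Suppose that $T_a>n/2$, so that $T_a\ge h+1$. Then any other arm $a'$ is pulled at most $h$ times. Let $s\le h$ attain the minimum in $Z_a$. At its $(s+1)$st pull, arm $a$ beat $a'$, which had been pulled some $s'\le h$ times. Hence $Z_a>(I_{a',s'},\pi_{a'})\ge Z_{a'}$ almost surely.

If $\mathbb ET_a>0.9n$, Markov's inequality for $n-T_a$ gives $\mathbb P(T_a>n/2)>0.8$. Thus $\mathbb P(Z_a>Z_{a'})>0.8$. If also $u(\nu_a)\le u(\nu_{a'})$, independence would give

$$\mathbb P(Z_a<Z_{a'})\ge\mathbb P\big(Z_a\le u(\nu_a)\big)\,\mathbb P\big(Z_{a'}>u(\nu_{a'})\big)=1/4,$$

a contradiction. So the policy follows $u$.

The regret bounds now follow from Theorems 3.1 and 3.4. The third term of $F_{m,1}$ equals $(n/r^2)^{1/3}(n/(mr))^{2/3}$, so it is absorbed by the second and fourth. □

#### A.3.2 Proof of Theorem 3.7

As in Theorem 3.1, we may assume $D\le1$. Take $L=\lceil64r\rceil\le65r$, so that $nL^2/(\kappa r^2)\ge n/20$.

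A decisive pair has $u(P_L)>u(P_0)$. If $u$ is quasi-concave, then $u(P_1)\ge u(P_0)$. If it is quasi-convex, then $u(P_L)\ge u(P_{L-1})$. So every decisive pair can be assigned to link $1$ or link $L$. By (3), one of these two links has $\sum_jp_j|S_{ji}|\ge n/4$. Now (4) gives $N_{ji}\ge|S_{ji}|/20$ for every seed, and hence $R_n^{(2)}\ge n/(80L)\ge n/(5200r)$. Together with (1), this proves the lower bound.

For the upper bound, run Algorithm 1 with the linear utility $z$ in place of $u_{\xi_t}$. Steps 1 and 2 of Section A.2.1 are unchanged, and so is the proof of (8). It now gives $\Delta_A^{(1)}/\varepsilon+\Delta_A^{(2)}\le V_t$. Thus $\Delta_A^{(1)}\le\varepsilon+4W_t$ and $\Delta_A^{(2)}\le4W_t/\varepsilon$. By (7), we get $R_n^{(1)}\le Cr\sqrt{kn\Lambda}$ and $R_n^{(2)}\le C(n/r+\sqrt{kn\Lambda})$. □

#### A.3.3 Proof of Proposition 3.8

Put $s=20\gamma\sqrt{k/n}$ and $L=\lceil r\rceil\le2r$. If $sL>1/8$, then $n/(\gamma r)<320\sqrt{kn}$ and (1) suffices. Otherwise let

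$$Q_i=\big((2i+1)s,\ 1-i/(2L)\big),\qquad i=0,\dots,L.$$

All the points $Q_i$ and $Q_i-s\mathbf 1$ lie in $[0,1]^2$.

Give mean $Q_L-s\mathbf 1$ to arm 1 and mean $Q_0$ to the others. Their primary gap is $(2L-1)s\ge20r\sqrt{k/n}$, so $\mathbb ET_1\ge0.95n$. The scalarized regret bound then forces $\sigma_1<s$, and therefore $u(Q_L)\ge u(Q_0)$. So some $i\in[L]$ has $u(Q_i)\ge u(Q_{i-1})$.

Apply Lemma 3.2 with $S=[n]$, arm 1 at $Q_{i-1}-s\mathbf 1$, and the raised arm at $Q_i$, so that $\delta=3s$. On every $\nu^a$, strict monotonicity gives $\sigma_1\ge s$, and hence $\mathbb ET_1\le\gamma\sqrt{kn}/s=n/20$. The lemma yields $\mathbb E_\nu[n-T_1]\ge n/(720000\gamma^2)$. On $\nu$, each of these pulls has secondary gap $1/(2L)-s\ge3/(16r)$, which proves the claim. □
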